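# Computing Nearly Largest Probabilistic Controlled Invariant Sets at Every Horizon for Kernels Continuous in Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the largest probabilistic controlled invariant set (PCIS) inside a given set. For continuous spaces, the discretization of Gao, Johansson, and Xie has an error bound proportional to the horizon $N$, and their infinite-horizon algorithm need not come near the largest PCIS. We remove both limitations for systems whose kernel is continuous in total variation on compact state and control sets. On a grid of accuracy $\Delta$, a finite algorithm returns a set that contains the largest $\epsilon$-PCIS and is itself a PCIS of level $\epsilon-4\Delta\min\{N,H\}$, for every $N\le\infty$. Here $H$ is a transient time of the system, which we prove finite and which the algorithm does not need to know. Given one sufficiently large subset of the largest robust controlled invariant set (RCIS), the infinite-horizon level can be certified to within any positive margin. For Lipschitz kernels, the number of kernel evaluations has the optimal worst-case order among deterministic methods. For the class considered, we also close the gap between the known necessary and sufficient conditions for an infinite-horizon PCIS.

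## I. Introduction

### A. Motivation and Related Work

An $N$-step $\epsilon$-PCIS is a set in which a controller can hold the state for $N$ steps with probability at least $\epsilon$, wherever in the set it starts. The set serves both as the constraint and as the set of initial states. Removing a bad state can therefore spoil other states, and the largest PCIS is not simply a level set of the safety probability of the given region. We study the following question.

> *Given a set $\mathbb Q$, a horizon $N\le\infty$, a level $\epsilon$, and a margin $\eta>0$, can a finite computation return an $\epsilon$-PCIS in $\mathbb Q$ that contains every $(\epsilon+\eta)$-PCIS in $\mathbb Q$?*

The closest work is that of Gao, Johansson, and Xie [1], which builds on stochastic reachability [2]. They obtain the largest PCIS as the limit of a set iteration [1, Thm. 1] and compute it exactly for finite spaces. For continuous spaces, three issues remain.

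1. Their discretization [1, Thm. 2] needs a Lipschitz density and loses $4\Delta N$ in probability, in our notation. It gives no lower bound on the size of the returned set and does not apply to $N=\infty$.
2. For $N=\infty$, their Algorithm 4 takes one backward step from an RCIS. They note that the result is generally not the largest PCIS.
3. Their necessary condition and their sufficient condition for an infinite-horizon PCIS [1, Thm. 3] do not match.

The obstacle at infinite horizon is the presence of absorbing sets. Tkachev and Abate [3] and Tkachev et al. [4] relate the contractivity of value iteration to the absence of such sets. When they are present, a region containing them is removed with the help of a Lyapunov-like function. Grover et al. [5] obtain converging upper and lower bounds for reachability under an absorption assumption. For uncontrolled systems, Wu, Ong, and Xue [6] certify infinite-time safety through finite-time reachability of a robust invariant set. Recent results on data-driven PCISs [7] and on asymptotically optimal abstractions [8] concern a fixed finite horizon. Table I compares these works with ours.

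**Table I. Comparison with other work on continuous spaces**

| | Object | Horizon | Guarantee |
|---|---|---|---|
| This paper | PCIS | All $N\le\infty$ | Contains the largest PCIS, loss $4\Delta\min\{N,H\}$ |
| [1, Alg. 2] | PCIS | Finite | Inner set, loss $4\Delta N$ |
| [1, Alg. 4] | PCIS | Infinite | Inner set, one step from an RCIS |
| [7] | PCIS | Finite | Inner set from data |
| [3]–[5] | Probability for fixed sets | Infinite | Error bounds under absorption or Lyapunov-type conditions |

Several of our tools have precedents. Finding an invariant set among the maximizers of a value function is an idea used in [1], [3]. For finite models, the reduction of safety to reachability is classical [9], and iteration from both sides appears in [10]. Enlarging the discrete dynamics to approximate from outside goes back to viability theory [11]. Weighting errors by expected exit times is standard for stochastic shortest paths [12]. Our lower bound adapts the adversary argument of Chow and Tsitsiklis [13].

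### B. Main Contributions and Organization

We work under Assumptions 1 and 2 below, which hold for every kernel that is continuous in total variation on compact sets. They are weaker than the hypothesis of the discretization in [1], but are not imposed in [1, Thms. 1 and 3].

The first contribution is structural. We prove that the largest expected time $H$ spent in $\mathbb Q$ outside its largest RCIS, before first leaving that region, is finite (Lemma 3). This gives an exact criterion for an infinite-horizon PCIS (Theorem 2). For kernels dominated by a finite measure, we also show that the exact set iteration converges in level at the sharp rate $O(1/i)$, uniformly in $N$ (Theorem 1).

The second contribution, and the main result, is Theorem 3. It replaces the loss $4\Delta N$ by $4\Delta\min\{N,H\}$, includes $N=\infty$, and shows that the computed set contains the largest $\epsilon$-PCIS. No RCIS or Lyapunov function is required as input.

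The third contribution concerns certification and optimality. The constant $H$ depends on the system and may be large or unknown. If a suitable subset of the largest RCIS is available, Algorithm 2 answers the question above for $N=\infty$ without knowing $H$ (Theorem 4). For deterministic methods and Lipschitz kernels, Theorem 5 shows that our grid size has the optimal order, and that kernel evaluations alone cannot certify an infinite-horizon PCIS.

Section II gives the model, Section III the structural results, and Section IV the algorithms and lower bounds. Section V contains examples and Section VI concludes.

**Notation.** The indicator of $\mathbb A$ is $\mathbf 1_{\mathbb A}$. The supremum norm of a function is $\|f\|$, and distances in Euclidean space use $\|\cdot\|_\infty$. The horizon $N$ ranges over $\{1,2,\dots,\infty\}$, with $\infty-1=\infty$.

## II. System Description and Preliminaries

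Let $\mathcal S=(\mathbb X,\mathbb U,T)$ be a Markov controlled process with a Borel state space $\mathbb X$, a compact metric control space $\mathbb U$, and a Borel stochastic kernel $T$. Every input is admissible at every state. Fix a nonempty Borel set $\mathbb Q\subseteq\mathbb X$. Unless stated otherwise, sets are Borel subsets of $\mathbb Q$, and functions are bounded nonnegative Borel functions on $\mathbb Q$.

A Markov policy $\boldsymbol\mu$ is a sequence of universally measurable maps $\mathbb X\to\mathbb U$. It is stationary if these maps coincide. Let $p^{\boldsymbol\mu}_{N,\mathbb P}(x)$ be the probability that $x_k\in\mathbb P$ for all integers $0\le k\le N$, given $x_0=x$.

**Definition 1** (PCIS and RCIS [1]). A set $\mathbb P$ is an *$N$-step $\epsilon$-PCIS* if each $x\in\mathbb P$ admits a Markov policy, stationary when $N=\infty$, with $p^{\boldsymbol\mu}_{N,\mathbb P}(x)\ge\epsilon$. It is an *RCIS* if each $x\in\mathbb P$ admits an input with $T(\mathbb P|x,u)=1$.

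We allow the empty set, and we allow $\epsilon\le0$, in which case every set is an $\epsilon$-PCIS.

For $z,z'\in\mathbb Q\times\mathbb U$, write
$$Tf(z)=\int_{\mathbb Q}f(y)\,T(dy|z),\qquad d(z,z')=\sup_{\mathbb A\subseteq\mathbb Q}|T(\mathbb A|z)-T(\mathbb A|z')|.$$
Integrating over the level sets of $f$ gives $|Tf(z)-Tf(z')|\le d(z,z')$ whenever $0\le f\le1$.

**Definition 2** (Grid). A *$\Delta$-grid* consists of a partition of $\mathbb Q$ into cells $\mathbb Q_1,\dots,\mathbb Q_{m_x}$, points $q_1,\dots,q_{m_x}\in\mathbb Q$, and a set $\hat{\mathbb U}\subseteq\mathbb U$ of $m_u<\infty$ inputs, such that for all $j$, $x\in\mathbb Q_j$, and $u\in\mathbb U$,
$$d\big((x,u),(q_j,u)\big)\le\Delta,\qquad \min_{\hat u\in\hat{\mathbb U}}d\big((q_j,u),(q_j,\hat u)\big)\le\Delta.\tag{1}$$

**Assumption 1.** The map $u\mapsto T(\mathbb A|x,u)$ is continuous for every $x\in\mathbb Q$ and $\mathbb A\subseteq\mathbb Q$.

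**Assumption 2.** A $\Delta$-grid exists for every $\Delta>0$.

Both assumptions are in force throughout.

**Remark 1.** Call $T$ *continuous in total variation* if $d(z',z)\to0$ as $z'\to z$. For compact $\mathbb Q$, both assumptions then follow from uniform continuity. This covers $x_{k+1}=f(x_k,u_k)+w_k$ with $f$ continuous and i.i.d. noise having any density, because translation is continuous in $L^1$.

Call $T$ *$L$-Lipschitz* if $\mathbb Q$ and $\mathbb U$ are compact Euclidean sets and $d(z,z')\le L\|z-z'\|_\infty$. Cubes of side $\Delta/L$ then give a $\Delta$-grid. If $T$ has a density with Lipschitz constant $L_t$, as in [1, Assumption 3], the grid of size $\delta$ used there is a $\Delta$-grid with $\Delta=L_t\,\mathrm{Leb}(\mathbb Q)\,\delta$. The loss in [1, Thm. 2] is then $4\Delta N$.

Define the Bellman operator
$$Bf(x)=\max_{u\in\mathbb U}Tf(x,u).$$
The function $Tf$ is Borel in $x$ and, by Assumption 1, continuous in $u$. By the measurable maximum theorem [14, Thm. 18.19], its maximum over the compact set $\mathbb U$ is Borel and is attained by a Borel selector. The operator $B$ is monotone, subadditive, and positively homogeneous, and $B1\le1$.

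**Lemma 1.** If $1\ge f_k\downarrow f$ pointwise, then $\|Bf_k-Bf\|\to0$.

*Proof.* For any $\Delta$-grid,
$$0\le Bf_k-Bf\le B(f_k-f)\le2\Delta+\max_{j,\hat u}T(f_k-f)(q_j,\hat u).$$
The maximum is over finitely many integrals, each of which tends to zero. Since $\Delta$ is arbitrary, the claim follows. ∎

We index value functions by the number of remaining steps:
$$V_{0,\mathbb P}=\mathbf 1_{\mathbb P},\qquad V_{k+1,\mathbb P}=\mathbf 1_{\mathbb P}BV_{k,\mathbb P},\qquad V_{\infty,\mathbb P}=\inf_kV_{k,\mathbb P}.$$
They are nonincreasing in $k$ and nondecreasing in $\mathbb P$. Lemma 1 gives $V_{\infty,\mathbb P}=\mathbf 1_{\mathbb P}BV_{\infty,\mathbb P}$. The next lemma collects basic facts of dynamic programming, cf. [1], [2].

**Lemma 2.**

(i) If $g\le\mathbf 1_{\mathbb P}$ and a Borel map $\bar\mu$ satisfies $g(x)\le Tg(x,\bar\mu(x))$ on $\mathbb P$, then the stationary policy $\bar\mu$ satisfies $p^{\bar\mu}_{\infty,\mathbb P}\ge g$.

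(ii) $\mathbb P$ is an $N$-step $\epsilon$-PCIS if and only if $V_{N,\mathbb P}\ge\epsilon$ on $\mathbb P$.

(iii) $\mathbb I_{\mathbb P}=\{V_{\infty,\mathbb P}=1\}$ is the largest RCIS in $\mathbb P$.

(iv) If $\mathbb P_i\downarrow\mathbb P$, then $V_{N,\mathbb P_i}\downarrow V_{N,\mathbb P}$.

*Proof.* (i) Induction gives $p^{\bar\mu}_{k,\mathbb P}\ge g$ for all finite $k$. Let $k\to\infty$.

(ii) For finite $N$, induction gives $p^{\boldsymbol\mu}_{N,\mathbb P}\le V_{N,\mathbb P}$, with equality when maximizing selectors are used. The inequality passes to $N=\infty$, where equality is attained by applying (i) to $g=V_{\infty,\mathbb P}$.

(iii) At $x\in\mathbb I_{\mathbb P}$, a maximizing input has $TV_{\infty,\mathbb P}(x,u)=1$, so $T(\mathbb I_{\mathbb P}|x,u)=1$. Conversely, if $\mathbb A\subseteq\mathbb P$ is an RCIS, induction gives $V_{k,\mathbb P}\ge\mathbf 1_{\mathbb A}$.

(iv) For finite $N$, use induction and Lemma 1. For $N=\infty$, exchange the infima over $i$ and $k$. ∎

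We abbreviate $\mathbb I=\mathbb I_{\mathbb Q}$. Note that $\mathbb I_{\mathbb P}=\mathbb I$ whenever $\mathbb I\subseteq\mathbb P\subseteq\mathbb Q$.

## III. Finite- and Infinite-Horizon $\epsilon$-PCIS

### A. The largest $\epsilon$-PCIS

The exact iteration of [1] is
$$\mathbb P_0=\mathbb Q,\qquad\mathbb P_{i+1}=\{x\in\mathbb P_i\mid V_{N,\mathbb P_i}(x)\ge\epsilon\}.\tag{2}$$
Part (i) of the next theorem is stated in [1] for finite horizons and for finite spaces. Part (ii) adds a rate.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $N\le\infty$ and $\epsilon\le1$.

(i) The set $\mathbb K_{\epsilon,N}=\bigcap_i\mathbb P_i$ is the largest $N$-step $\epsilon$-PCIS in $\mathbb Q$.

(ii) Suppose that $T(\mathbb A|z)\le\nu(\mathbb A)$ for all $\mathbb A\subseteq\mathbb Q$ and $z\in\mathbb Q\times\mathbb U$, where $\nu$ is a measure with $M=\nu(\mathbb Q)<\infty$. Then, for each $i\ge1$, one of $\mathbb P_1,\dots,\mathbb P_i$ is an $N$-step $(\epsilon-M/i)$-PCIS. In particular,
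$$\mathbb K_{\epsilon,N}\subseteq\mathbb P_i\subseteq\mathbb K_{\epsilon-M/i,\,N}.$$

*Proof.* (i) On the intersection, $V_{N,\mathbb P_i}\ge\epsilon$ for all $i$. By Lemma 2(iv), the intersection is an $\epsilon$-PCIS. If an $\epsilon$-PCIS $\mathbb A$ lies in $\mathbb P_i$, then $V_{N,\mathbb P_i}\ge V_{N,\mathbb A}\ge\epsilon$ on $\mathbb A$, so $\mathbb A\subseteq\mathbb P_{i+1}$.

(ii) Put $f_j=V_{N-1,\mathbb P_j}$ and $c_j=\int(f_j-f_{j+1})\,d\nu\ge0$. For $x\in\mathbb P_{j+1}$,
$$\epsilon-V_{N,\mathbb P_{j+1}}(x)\le Bf_j(x)-Bf_{j+1}(x)\le B(f_j-f_{j+1})(x)\le c_j.$$
The sum of the $c_j$ telescopes and is at most $M$. Hence $c_j\le M/i$ for some $0\le j<i$. ∎

Example 3 shows that the order $1/i$ cannot be improved. Since $\mathbb I$ is a PCIS of level one, it lies in every $\mathbb K_{\epsilon,N}$.

### B. Existence of infinite-horizon PCIS

For a set $\mathbb P$, let $\mathbb D=\mathbb P\setminus\mathbb I_{\mathbb P}$ and define
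$$h_0=0,\qquad h_{k+1}=\mathbf 1_{\mathbb D}(1+Bh_k),\qquad H_{\mathbb P}=\sup_k\|h_k\|.\tag{3}$$
Thus $H_{\mathbb P}$ is the supremum, over initial states and policies, of the expected time until the state enters $\mathbb I_{\mathbb P}$ or leaves $\mathbb P$. We call $H=H_{\mathbb Q}$ the *transient time*.

The set $\mathbb D$ is typically not closed, and the one-step probability of leaving it need not be bounded away from zero. The following lemma holds nevertheless.

**Lemma 3.** For every Borel set $\mathbb P\subseteq\mathbb Q$, we have $H_{\mathbb P}<\infty$ and $\|V_{k,\mathbb D}\|\le2^{1-k/(2H_{\mathbb P}+1)}$ for all $k$.

*Proof.* See Appendix A. ∎

The largest probability of reaching $\mathbb I_{\mathbb P}$ within $k$ steps without leaving $\mathbb P$ is given by
$$W_{0,\mathbb P}=\mathbf 1_{\mathbb I_{\mathbb P}},\qquad W_{k+1,\mathbb P}=\mathbf 1_{\mathbb P}BW_{k,\mathbb P}.$$
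These functions equal one on $\mathbb I_{\mathbb P}$, because that set is an RCIS.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\mathbb P\subseteq\mathbb Q$ be nonempty, and let $0<\epsilon\le1$. For all $k$,
$$W_{k,\mathbb P}\le V_{\infty,\mathbb P}\le V_{k,\mathbb P}\le W_{k,\mathbb P}+2^{1-k/(2H_{\mathbb P}+1)}.\tag{4}$$
Consequently, $\mathbb P$ is an infinite-horizon $\epsilon$-PCIS if and only if
$$\lim_{k\to\infty}\ \inf_{x\in\mathbb P}W_{k,\mathbb P}(x)\ge\epsilon.$$
In that case $\mathbb P$ contains a nonempty RCIS.

*Proof.* Applying $\mathbf 1_{\mathbb P}B$ repeatedly to $W_{0,\mathbb P}\le V_{\infty,\mathbb P}$ gives the first inequality. The second holds by definition.

For the third, we show by induction that $V_{k,\mathbb P}\le W_{k,\mathbb P}+V_{k,\mathbb D}$. This is an equality for $k=0$, and it always holds on $\mathbb I_{\mathbb P}$ and outside $\mathbb P$. On $\mathbb D$,
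$$V_{k+1,\mathbb P}=BV_{k,\mathbb P}\le BW_{k,\mathbb P}+BV_{k,\mathbb D}=W_{k+1,\mathbb P}+V_{k+1,\mathbb D}.$$
Lemma 3 now gives (4). Thus $W_{k,\mathbb P}\to V_{\infty,\mathbb P}$ uniformly, and the criterion follows from Lemma 2(ii). If $\mathbb I_{\mathbb P}$ is empty, all $W_{k,\mathbb P}$ vanish and the criterion fails. ∎

**Remark 2.** The conditions of [1, Thm. 3] use two transitions. They differ by $\rho^2/(1-\rho)$, where $\rho$ is the supremum of the one-step probability of staying in $\mathbb D$ under an optimal policy. This gap exceeds one when $\rho\ge0.62$. The gap in (4) tends to zero geometrically.

**Remark 3.** Assumption 2 cannot simply be dropped. Consider a random walk that moves up with probability $2/3$ and down with probability $1/3$. From $x$, it stays in $\{1,2,\dots\}$ forever with probability $1-2^{-x}\ge1/2$, yet this set has no nonempty RCIS. The assertion in [1] that an infinite-horizon PCIS contains an RCIS therefore needs an additional hypothesis.

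Weak continuity on a compact set is also insufficient for Theorem 2. On $[0,1]$, let $x$ move to $x/2$ with probability $1-x/4$ and leave otherwise. The invariance probability is at least $1-x/2$, but the RCIS $\{0\}$ is never reached from $x>0$.

## IV. $\epsilon$-PCIS Computation

**Problem 1.** Given $N\le\infty$ and $0<\epsilon<\epsilon+\eta\le1$, compute an $N$-step $\epsilon$-PCIS $\tilde{\mathbb Q}\subseteq\mathbb Q$ that contains $\mathbb K_{\epsilon+\eta,N}$.

### A. Discretization

Fix a $\Delta$-grid. For $0\le f\le1$ and $x\in\mathbb Q_j$, let $\hat Bf(x)=\max_{\hat u\in\hat{\mathbb U}}Tf(q_j,\hat u)$. By (1),
$$Bf-2\Delta\le\hat Bf\le Bf+\Delta.$$
We shift and round this operator in both directions:
$$\overline Bf=\min\{1,\ \Delta\lceil\hat Bf/\Delta\rceil+2\Delta\},\qquad\underline Bf=\max\{0,\ \Delta\lfloor\hat Bf/\Delta\rfloor-\Delta\}.$$
Both operators are monotone, and
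$$Bf-4\Delta\le\underline Bf\le Bf\le\overline Bf\le Bf+4\Delta.\tag{5}$$
Their outputs are constant on cells and take values in a fixed set of $\lceil1/\Delta\rceil+1$ numbers that includes $0$ and $1$. On functions that are constant on cells, they use only the numbers $T(\mathbb Q_l|q_j,\hat u)$. We assume that these numbers are available.

**Remark 4.** The upward shift matters. Suppose that the next state is uniform on $\mathbb Q=[0,1]$ with probability $1-|u-u^*|$ and leaves otherwise, where $u^*\in\mathbb U=[0,1]$ is irrational. Then $\mathbb Q$ is an RCIS, but iterating $\hat B$ gives the limit zero on every rational input grid.

### B. Approximation of PCISs

For a union of cells $\mathbb P$, define
$$\overline V_{0,\mathbb P}=\mathbf 1_{\mathbb P},\qquad\overline V_{k+1,\mathbb P}=\mathbf 1_{\mathbb P}\overline B\,\overline V_{k,\mathbb P}.\tag{6}$$
This sequence is nonincreasing, and the value on each cell can drop at most $\lceil1/\Delta\rceil$ times. It is therefore constant after at most $m_x\lceil1/\Delta\rceil$ steps. We denote its final value by $\overline V_{\infty,\mathbb P}$.

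**Algorithm 1** (Approximate largest $N$-step $\epsilon$-PCIS, $N\le\infty$)

1. Start with $\mathbb P=\mathbb Q$.
2. Obtain $\overline V_{N,\mathbb P}$ by running (6) until $k=N$ or two successive iterates agree.
3. Remove from $\mathbb P$ all cells on which $\overline V_{N,\mathbb P}<\epsilon$.
4. If no cell was removed, return $\tilde{\mathbb Q}=\mathbb P$. Otherwise repeat from step 2.

On $\mathbb I$, the true value is one and the computed value is capped at one. Errors therefore accumulate only while the state is outside $\mathbb I$, although the algorithm never identifies this set.

**Lemma 4.** If $\mathbb P$ is a union of cells containing $\mathbb I$, then for every $N\le\infty$,
$$V_{N,\mathbb P}\le\overline V_{N,\mathbb P}\le V_{N,\mathbb P}+4\Delta\min\{N,H\}.$$

*Proof.* The first inequality follows from (5) by induction. Let $h_k$ be given by (3) with $\mathbb D=\mathbb Q\setminus\mathbb I$. We claim that
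$$\overline V_{k,\mathbb P}\le V_{k,\mathbb P}+4\Delta h_k.$$
This holds for $k=0$. For every $k$, it holds outside $\mathbb P$, where the left side is zero, and on $\mathbb I$, where $V_{k,\mathbb P}=1$. On $\mathbb P\setminus\mathbb I$, (5) and the induction hypothesis give
$$\overline V_{k+1,\mathbb P}\le B\overline V_{k,\mathbb P}+4\Delta\le BV_{k,\mathbb P}+4\Delta(1+Bh_k)=V_{k+1,\mathbb P}+4\Delta h_{k+1}.$$
Since $h_k\le\min\{k,H\}$, the lemma follows for finite $N$. Letting $k\to\infty$ gives the case $N=\infty$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, so that $H<\infty$. For every $N\le\infty$, every $0<\epsilon\le1$, and every $\Delta$-grid, Algorithm 1 stops after at most $m_x+1$ passes. Its output $\tilde{\mathbb Q}$ is an $N$-step $\epsilon'$-PCIS, and
$$\mathbb K_{\epsilon,N}\subseteq\tilde{\mathbb Q}\subseteq\mathbb K_{\epsilon',N},\qquad\text{where }\ \epsilon'=\epsilon-4\Delta\min\{N,H\}.\tag{7}$$

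*Proof.* Every pass except the last removes a cell. Write $\mathbb K=\mathbb K_{\epsilon,N}$, and suppose that $\mathbb K\subseteq\mathbb P$ at the start of a pass. Then $\mathbb I\subseteq\mathbb P$, and Lemma 4 gives
$$\overline V_{N,\mathbb P}\ge V_{N,\mathbb P}\ge V_{N,\mathbb K}\ge\epsilon\quad\text{on }\mathbb K.$$
No cell meeting $\mathbb K$ is removed, so $\mathbb I\subseteq\mathbb K\subseteq\tilde{\mathbb Q}$ by induction.

At termination, $\overline V_{N,\tilde{\mathbb Q}}\ge\epsilon$ on $\tilde{\mathbb Q}$. Lemma 4 gives $V_{N,\tilde{\mathbb Q}}\ge\epsilon'$ there. Hence $\tilde{\mathbb Q}$ is an $\epsilon'$-PCIS and lies in the largest one. ∎

**Remark 5.** If a number $S\ge\min\{N,H\}$ is known, running Algorithm 1 at level $\epsilon+\eta$ with $4\Delta S\le\eta$ solves Problem 1. Each pass uses at most $\min\{N,\,m_x\lceil1/\Delta\rceil+1\}$ applications of $\overline B$, each costing $O(m_x^2m_u)$ arithmetic operations. No mixed-integer program is needed.

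The level bound (7) also gives convergence of the sets.

**Corollary 1.** Fix $N\le\infty$, and let $\tilde{\mathbb Q}_\Delta$ be the output of Algorithm 1 on any $\Delta$-grid.

(i) For every finite measure $\lambda$ on $\mathbb Q$, we have $\lambda(\tilde{\mathbb Q}_\Delta\setminus\mathbb K_{\epsilon,N})\to0$ as $\Delta\to0$. For Lebesgue-almost every $\epsilon\in(0,1)$, this quantity is $O(\Delta)$.

(ii) If $\mathbb Q$ is compact and $T$ is continuous in total variation, then $\tilde{\mathbb Q}_\Delta\to\mathbb K_{\epsilon,N}$ in Hausdorff distance. When the limit is empty, this means that $\tilde{\mathbb Q}_\Delta$ is empty for small $\Delta$.

*Proof.* As $\epsilon'\uparrow\epsilon$, the sets $\mathbb K_{\epsilon',N}$ decrease. Their intersection contains $\mathbb K_{\epsilon,N}$ and is an $\epsilon$-PCIS by Lemma 2(iv), so it equals $\mathbb K_{\epsilon,N}$. Together with (7), this gives convergence in measure. The rate holds wherever the monotone function $\epsilon\mapsto\lambda(\mathbb K_{\epsilon,N})$ is differentiable.

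In case (ii), $Bf$ is continuous for every $f$. The sets $\mathbb P_{i+1}=\mathbb P_i\cap\{BV_{N-1,\mathbb P_i}\ge\epsilon'\}$ are therefore compact, and so is each $\mathbb K_{\epsilon',N}$. Decreasing compact sets converge to their intersection in the stated sense, and (7) completes the proof. ∎

### C. Certified infinite-horizon $\epsilon$-PCIS

When $N=\infty$ and no bound on $H$ is known, Theorem 3 does not tell the user when the grid is fine enough. We now give a stopping test. Like [1, Alg. 4], it uses information about the RCIS.

**Definition 3** (Anchor). Let $0<\beta\le1$. A set $\mathbb F\subseteq\mathbb I$ is a *$\beta$-anchor* if each $x\in\mathbb I\setminus\mathbb F$ admits an input with $T(\mathbb I|x,u)=1$ and $T(\mathbb F|x,u)\ge\beta$.

The set $\mathbb I$ is a $1$-anchor. If $T$ has a density bounded by $\bar t$, any $\mathbb F\subseteq\mathbb I$ with $\mathrm{Leb}(\mathbb I\setminus\mathbb F)<1/\bar t$ is an anchor with
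$$\beta=1-\bar t\,\mathrm{Leb}(\mathbb I\setminus\mathbb F).\tag{8}$$
One such inner approximation serves for all $\epsilon$ and $\eta$.

**Algorithm 2** (Certified infinite-horizon $\epsilon$-PCIS)

1. Given $\epsilon$, $\eta$, and $\mathbb F\subseteq\mathbb I$, set $\Delta=1$.
2. Take a $\Delta$-grid. Split each cell into its parts inside and outside $\mathbb F$, keeping the same point $q_j$ for both.
3. Run Algorithm 1 with $N=\infty$ at level $\epsilon+\eta$, and call the output $\mathbb P$.
4. From $g_0=\mathbf 1_{\mathbb F}$, iterate $g_{k+1}=\mathbf 1_{\mathbb F}+\mathbf 1_{\mathbb P\setminus\mathbb F}\underline Bg_k$ until it reaches a fixed point $g$.
5. If $g\ge\epsilon$ on $\mathbb P$, return $\tilde{\mathbb Q}=\mathbb P$. Otherwise halve $\Delta$ and repeat from step 2.

Step 4 is finite because the iterates are nondecreasing and range over finitely many functions.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $0<\epsilon<\epsilon+\eta\le1$, and let $\mathbb F\subseteq\mathbb I$.

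(i) Any set returned by Algorithm 2 solves Problem 1 for $N=\infty$.

(ii) If $\mathbb F$ is an RCIS, the following stationary policy achieves level $\epsilon$ on the returned set. On $\mathbb F$, use a Borel feedback that keeps $\mathbb F$ invariant. On each other cell $\mathbb Q_j$, use a fixed maximizer of $Tg(q_j,\cdot)$ over $\hat{\mathbb U}$.

(iii) If $\mathbb F$ is a $\beta$-anchor, the algorithm stops at the latest when $4\Delta(2H+1/\beta)\le\eta$. It needs to know neither $H$ nor $\beta$.

*Proof.* See Appendix B. ∎

### D. Lower bounds

A *query method* is a deterministic procedure that knows $\mathbb Q$, $\mathbb U$, and the numerical parameters. It learns about $T$ only by adaptively choosing pairs $z\in\mathbb Q\times\mathbb U$ and receiving the whole measure $T(\cdot|z)$. Algorithm 1 makes $m_xm_u$ such queries.

Take $\mathbb X=\mathbb R^{n_x}$ and $n=n_x+n_u$. Let $\mathbb C_0=[0,1]^{n_x}$ and $\mathbb C_1=[2,3]\times[0,1]^{n_x-1}$.

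**Theorem 5.**

(i) Let $\mathbb Q=\mathbb C_0\cup\mathbb C_1$ and $\mathbb U=[0,1]^{n_u}$. Let $L\ge1$, $2\le N\le\infty$, $1/2\le\epsilon<1$, and $0<\eta\le(1-\epsilon)/16$. Let $\bar H\ge2$ be an integer and put $S=\min\{N,\bar H\}$. Every query method that solves Problem 1 for all $L$-Lipschitz kernels with $H\le\bar H$ needs more than
$$\frac12\Big(\frac{LS}{32\eta}\Big)^{n}$$
queries in the worst case, even if it is given $\mathbb I$. Algorithm 1 solves the problem with at most $2\lceil4LS/\eta\rceil^n$ queries.

(ii) Let $\mathbb Q\subset\mathbb R^{n_x}$ and $\mathbb U\subset\mathbb R^{n_u}$ be compact, and let $\epsilon>0$. Suppose that a query method returns an infinite-horizon $\epsilon$-PCIS in $\mathbb Q$ whenever it stops on an $L$-Lipschitz kernel. Then it never returns a nonempty set on a kernel that has a density and is $L'$-Lipschitz with $L'<L$.

*Proof.* See Appendix C. ∎

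In fixed dimension, the query complexity in (i) is thus $\Theta\big((L\min\{N,\bar H\}/\eta)^n\big)$. Part (ii) shows that certification needs some further information, such as an anchor or a bound on $H$.

## V. Examples

The following examples are worked out analytically.

### A. Example 1: Linear system with truncated noise

The first example of [1] is
$$x_{k+1}=\begin{bmatrix}1.6&1.1\\-0.7&1.2\end{bmatrix}x_k+\begin{bmatrix}1\\1\end{bmatrix}u_k+w_k,\qquad|u_k|\le0.25,$$
with $\mathbb Q=[-0.5,0.5]^2$. In the infinite-horizon case, the entries of $w_k$ are independent centered Gaussians with standard deviation $1/30$, truncated to $[-0.05,0.05]$. The density is discontinuous, so [1, Assumption 3] fails.

Each marginal density is symmetric, unimodal, and bounded by $14$. A shift by $s$ thus changes the probability of any event by at most $14(|s_1|+|s_2|)$. The absolute values of the entries of the two matrices sum to $6.6$, so the kernel is $93$-Lipschitz.

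The joint density is at most $196$. By (8), any RCIS in $\mathbb Q$ that misses at most an area of $1/400$ of the largest one is a $1/2$-anchor. With such a set, Algorithm 2 solves Problem 1 for every margin and supplies a controller.

### B. Example 2: Slow entry into the RCIS

Let $\mathbb Q=\mathbb C_0\cup\mathbb C_1$. From $\mathbb C_1$, the next state is uniform on $\mathbb C_1$. From $\mathbb C_0$, it is uniform on $\mathbb C_0$ with probability $0.99$, uniform on $\mathbb C_1$ with probability $0.009$, and outside $\mathbb Q$ otherwise.

Here $\mathbb I=\mathbb C_1$, $H=100$, and $\mathbb Q$ is an infinite-horizon $0.9$-PCIS. Algorithm 4 of [1] returns only $\mathbb C_1$ for every $\epsilon>0.009$. Algorithm 2 with $\mathbb F=\mathbb C_1$ returns all of $\mathbb Q$ whenever $\epsilon+\eta\le0.9$.

### C. Example 3: Sharpness of the iteration rate

Fix $0<\epsilon<1$, $0<\alpha\le1-\epsilon$, and $i\ge1$, and put $\gamma=\epsilon/(1+\alpha)$. Let $\mathbb Q=\{s,1,\dots,i+1\}$, where $s$ is absorbing. State $j$ moves to $j-1$ with probability $\alpha$, to $s$ with probability $\gamma$, and to $0\notin\mathbb Q$ otherwise. The kernel is dominated on $\mathbb Q$ by a measure of mass $M=1+i\alpha$.

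For any horizon, the lowest numbered state of $\{s,l,\dots,i+1\}$ has value $\gamma<\epsilon$, and the others have value at least $\gamma+\alpha\gamma=\epsilon$. Iteration (2) thus removes one state at a time, and $\mathbb P_i=\{s,i+1\}$.

In any subset of $\mathbb Q$, the lowest numbered state has value at most $\gamma$. Hence $\mathbb K_{\epsilon',N}=\{s\}$ for $\gamma<\epsilon'\le1$, and $\mathbb P_i\subseteq\mathbb K_{\epsilon',N}$ requires
$$\epsilon-\epsilon'\ge\epsilon-\gamma=\frac{\epsilon}{1+\alpha}\cdot\frac{M-1}{i}.$$
Taking $\alpha=(M-1)/i$ with $M>1$ fixed and $i$ large shows that the order in Theorem 1(ii) is sharp.

## VI. Conclusion

For kernels that satisfy Assumptions 1 and 2, in particular those continuous in total variation on compact sets, one grid algorithm approximates the largest PCIS at all horizons. Its loss in level is at most $4\Delta\min\{N,H\}$, where the transient time $H$ is finite. An anchor turns the infinite-horizon approximation into a certified one. For Lipschitz kernels, the grid size has the optimal worst-case order among deterministic methods, and this order is exponential in the dimension. Randomized methods and kernels that are only weakly continuous are left for future work.

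## Appendix A. Proof of Lemma 3

Let $w=V_{\infty,\mathbb D}$, so that $w=\mathbf 1_{\mathbb D}Bw$. We first show that $w=0$. Suppose that $\theta=\|w\|>0$.

*The supremum is attained.* The sets $\mathbb A_k=\{w\ge\theta(1-1/k)\}$ decrease to $\mathbb A=\{w=\theta\}\subseteq\mathbb D$. For each $k\ge1$, choose $x\in\mathbb D$ and $u$ with
$$Tw(x,u)=w(x)\ge\theta\Big(1-\frac1{2k}\Big).$$
Since $w\le\theta(1-1/k)+(\theta/k)\mathbf 1_{\mathbb A_k}$, it follows that $T(\mathbb A_k|x,u)\ge1/2$. Thus $\|B\mathbf 1_{\mathbb A_k}\|\ge1/2$ for all $k$. Lemma 1 gives $\|B\mathbf 1_{\mathbb A}\|\ge1/2$, so $\mathbb A$ is nonempty.

*The maximizers form an RCIS.* At $x\in\mathbb A$, some input has $Tw(x,u)=\theta$, which forces $T(\mathbb A|x,u)=1$. So $\mathbb A$ is a nonempty RCIS in $\mathbb P$ disjoint from $\mathbb I_{\mathbb P}$. This contradicts Lemma 2(iii), and hence $w=0$.

*Finiteness.* Put $r_k=\|V_{k,\mathbb D}\|$. By Lemma 1, $r_{k+1}\le\|BV_{k,\mathbb D}\|\to0$. Applying $(\mathbf 1_{\mathbb D}B)^k$ to $V_{l,\mathbb D}\le r_l\mathbf 1_{\mathbb D}$ gives
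$$r_{k+l}\le r_kr_l.\tag{9}$$
Therefore $r_k$ decays geometrically. Subadditivity of $B$ and induction give $h_k\le\sum_{j<k}V_{j,\mathbb D}$, so $H_{\mathbb P}\le\sum_jr_j<\infty$.

*The explicit rate.* We claim that $(k+1)V_{k,\mathbb D}\le h_{k+1}$. This is an equality for $k=0$, and the induction step is
$$h_{k+2}\ge\mathbf 1_{\mathbb D}\big(1+(k+1)BV_{k,\mathbb D}\big)\ge(k+2)V_{k+1,\mathbb D}.$$
Thus $r_{k_0}\le1/2$ for $k_0=\lfloor2H_{\mathbb P}\rfloor+1$. By (9),
$$r_k\le2^{-\lfloor k/k_0\rfloor}\le2^{1-k/(2H_{\mathbb P}+1)}.\qquad∎$$

## Appendix B. Proof of Theorem 4

In each round, Theorem 3 gives $\mathbb F\subseteq\mathbb I\subseteq\mathbb K_{\epsilon+\eta,\infty}\subseteq\mathbb P$ and
$$V_{\infty,\mathbb P}\ge\epsilon+\eta-4\Delta H\quad\text{on }\mathbb P.\tag{10}$$

(i) The function $V_{\infty,\mathbb P}$ equals one on $\mathbb F$ and satisfies $V_{\infty,\mathbb P}=BV_{\infty,\mathbb P}\ge\underline BV_{\infty,\mathbb P}$ on $\mathbb P$. Induction gives $g_k\le V_{\infty,\mathbb P}$ for all $k$. If the test in step 5 succeeds, $\mathbb P$ is therefore an $\epsilon$-PCIS.

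(ii) Let $\bar\mu$ be the stated policy. On $\mathbb F$, we have $Tg(x,\bar\mu(x))=1=g(x)$. For $x\in\mathbb Q_j\subseteq\mathbb P\setminus\mathbb F$, the first inequality in (1) gives
$$g(x)=\underline Bg(x)\le\max\{0,\,Tg(q_j,\bar\mu(x))-\Delta\}\le Tg(x,\bar\mu(x)).$$
Lemma 2(i) yields $p^{\bar\mu}_{\infty,\mathbb P}\ge g\ge\epsilon$ on $\mathbb P$.

(iii) By (5),
$$g\ge Bg-4\Delta\quad\text{on }\mathbb P\setminus\mathbb F.\tag{11}$$
Let $a=\sup_{\mathbb I}(1-g)$, with $a=0$ if $\mathbb I$ is empty. For $x\in\mathbb I\setminus\mathbb F$, take the input $u$ from Definition 3. Since $g=1$ on $\mathbb F$,
$$1-g(x)\le4\Delta+\int_{\mathbb I\setminus\mathbb F}(1-g(y))\,T(dy|x,u)\le4\Delta+(1-\beta)a.$$
Hence $a\le4\Delta/\beta$.

Let $h_k$ be given by (3) with $\mathbb D=\mathbb Q\setminus\mathbb I$. We claim that
$$W_{k,\mathbb P}\le g+a+4\Delta h_k.$$
Since $g+a\ge1$ on $\mathbb I=\mathbb I_{\mathbb P}$, the claim holds for $k=0$, and for every $k$ it holds on $\mathbb I$ and outside $\mathbb P$. On $\mathbb P\setminus\mathbb I$, the induction hypothesis and (11) give
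$$W_{k+1,\mathbb P}\le Bg+a+4\Delta Bh_k\le g+a+4\Delta h_{k+1}.$$
Letting $k\to\infty$ and using (4), we obtain $V_{\infty,\mathbb P}\le g+4\Delta(1/\beta+H)$. Combined with (10), this gives
$$g\ge\epsilon+\eta-4\Delta(2H+1/\beta)\quad\text{on }\mathbb P,$$
which proves the stopping bound. ∎

## Appendix C. Proof of Theorem 5

Fix a point $y_0\notin\mathbb Q$.

(i) For the upper bound, apply Remark 5 with $\Delta=\eta/(4S)$, dividing each unit interval into $\lceil L/\Delta\rceil$ equal parts.

*A family of kernels.* For the lower bound, put $\sigma=1-1/S$, with $\sigma^\infty=0$, and
$$a=\frac{1-\epsilon+\eta}{1-\sigma^N}.$$
Since $\sigma^N\le\sigma^S\le1/e$ and $17\eta\le1-\epsilon+\eta\le17/32$, we have $17\eta\le a<1$.

Let $\psi:\mathbb C_0\times\mathbb U\to[0,16\eta]$ be $LS$-Lipschitz. Define $T_\psi$ as follows. From $\mathbb C_1$, the next state is uniform on $\mathbb C_1$. From $z\in\mathbb C_0\times\mathbb U$, the next state is

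- uniform on $\mathbb C_0$ with probability $\sigma$;
- uniform on $\mathbb C_1$ with probability $(1-a+\psi(z))/S$;
- equal to $y_0$ with probability $(a-\psi(z))/S$.

On $\mathbb C_0\times\mathbb U$, we have $d(z,z')=|\psi(z)-\psi(z')|/S$. The two cubes are at distance one and $L\ge1$, so $T_\psi$ is $L$-Lipschitz. Since $\psi<a$, its largest RCIS is $\mathbb C_1$. On $\mathbb C_0$, recursion (3) reads $h_{k+1}=1+\sigma h_k$, so $H=S\le\bar H$.

*The value function.* Let $\psi^*(x)=\max_u\psi(x,u)$ and $\bar\psi=\int_{\mathbb C_0}\psi^*\,dx$. On $\mathbb C_0$, the function $v_k=1-V_{k,\mathbb Q}$ satisfies
$$v_0=0,\qquad v_{k+1}(x)=\frac{a-\psi^*(x)}S+\sigma\int_{\mathbb C_0}v_k\,dy.$$
Hence $\int_{\mathbb C_0}v_k\,dy=(a-\bar\psi)(1-\sigma^k)$. For finite $N$, and by a limit for $N=\infty$, this gives
$$V_{N,\mathbb Q}(x)=\epsilon-\eta+\frac{\psi^*(x)}S+\bar\psi\,(\sigma-\sigma^N),\qquad x\in\mathbb C_0.\tag{12}$$
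Bernoulli's inequality gives $\sigma^{-(S-1)}=(1+\frac1{S-1})^{S-1}\ge2$. Therefore
$$\sigma-\sigma^N\ge\sigma(1-\sigma^{S-1})\ge\frac14.$$
If $\psi=0$, then (12) shows that the only solution of Problem 1 is $\mathbb C_1$. If $\bar\psi\ge8\eta$, it shows that $\mathbb K_{\epsilon+\eta,N}=\mathbb Q$, so the only solution is $\mathbb Q$.

*Two indistinguishable kernels.* Suppose that the method makes at most $\frac12(LS/(32\eta))^n$ queries on $T_0$. Let $Z$ be the set of its queries in $\mathbb C_0\times\mathbb U$, and define
$$\psi(z)=\min\{16\eta,\ LS\operatorname{dist}(z,Z)\},$$
with $\operatorname{dist}(z,\emptyset)=\infty$. The set where $\psi<16\eta$ is covered by $|Z|$ cubes of side $32\eta/(LS)$, so its volume is at most $1/2$. Consequently,
$$\bar\psi\ge\int_{\mathbb C_0\times\mathbb U}\psi\,dz\ge8\eta.$$
The kernels $T_0$ and $T_\psi$ have the same largest RCIS and agree at every query. The method therefore returns the same set for both, and it is wrong for at least one.

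(ii) Suppose that the method stops on such a kernel $T$, having queried the finite set $Z$. Put
$$s(z)=\min\{1,\,(L-L')\operatorname{dist}(z,Z)\},\qquad T'(\cdot|z)=(1-s(z))\,T(\cdot|z)+s(z)\,\delta_{y_0},$$
where $\delta_{y_0}$ is the unit mass at $y_0$. For $\mathbb A\subseteq\mathbb Q$,
$$|T'(\mathbb A|z)-T'(\mathbb A|z')|\le|s(z)-s(z')|+L'\|z-z'\|_\infty\le L\|z-z'\|_\infty.$$
Thus $T'$ is $L$-Lipschitz. It agrees with $T$ on $Z$, so the method returns the same set for both kernels.

Under $T'$, staying in $\mathbb Q$ with probability one for a single step requires $(x,u)\in Z$. Every RCIS of $T'$ in $\mathbb Q$ is therefore finite. Finite subsets of $\mathbb Q$ have probability zero because $T$ has a density, so every such RCIS is empty. By Theorem 2, $T'$ has no nonempty infinite-horizon $\epsilon$-PCIS in $\mathbb Q$. The returned set must be empty. ∎

## References

[1] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," *IEEE Trans. Autom. Control*, vol. 66, no. 7, 2021. Numbering follows arXiv:1905.04117.

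[2] A. Abate, M. Prandini, J. Lygeros, and S. Sastry, "Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems," *Automatica*, vol. 44, no. 11, 2008.

[3] I. Tkachev and A. Abate, "Characterization and computation of infinite-horizon specifications over Markov processes," *Theoret. Comput. Sci.*, vol. 515, 2014. arXiv:1211.4346.

[4] I. Tkachev, A. Mereacre, J.-P. Katoen, and A. Abate, "Quantitative model-checking of controlled discrete-time Markov processes," *Inform. and Comput.*, vol. 253, 2017. arXiv:1407.5449.

[5] K. Grover, J. Křetínský, T. Meggendorfer, and M. Weininger, "Anytime guarantees for reachability in uncountable Markov decision processes," in *Proc. CONCUR*, 2022. arXiv:2008.04824.

[6] T. Wu, C.-H. L. Ong, and B. Xue, "PAC infinite-time safety guarantees for stochastic systems with unknown probabilistic distributions," arXiv:2611.28676, 2026.

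[7] K. Hashimoto, S. Kimura, K. Serizawa, J. Ikemoto, Y. Gao, and K. Cai, "Data-driven synthesis of probabilistic controlled invariant sets for linear MDPs," arXiv:2604.02727, 2026.

[8] I. Gracia and M. Lahijanian, "Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction," arXiv:2612.20254, 2026.

[9] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[10] S. Haddad and B. Monmege, "Reachability in MDPs: Refining convergence of value iteration," in *Proc. Reachability Problems*, 2014.

[11] P. Saint-Pierre, "Approximation of the viability kernel," *Appl. Math. Optim.*, vol. 29, 1994.

[12] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, no. 3, 1991.

[13] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, vol. 5, no. 4, 1989.

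[14] C. D. Aliprantis and K. C. Border, *Infinite Dimensional Analysis*, 3rd ed. Springer, 2006.
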